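# SUPEREFFICIENCY AND MINIMAX BIAS OF MULTIVARIATE LOCATION ESTIMATES WITHOUT SYMMETRY

Claude

*Autonomous unpublished manuscript*

At elliptical distributions the projection median has a contamination sensitivity that does not grow with the dimension $p$. We show that this is a form of superefficiency. In any continuously $L^1$-differentiable parametric model, the least sensitivity that a Fisher consistent estimate can maintain over shrinking contamination neighborhoods equals Hampel's bound for influence functions. No differentiability of the estimate is assumed. For translation equivariant estimates the same bound holds at every smooth, rapidly decreasing density outside a negligible set. It follows that, without symmetry, the best ratio between multivariate bias and the bias of the projected medians is exactly $p\Gamma(p/2)/\{\sqrt\pi\,\Gamma((p+1)/2)\}$.

We then fix a fraction $\varepsilon\le1/3$ of contamination. Over the distributions whose projected medians and MADs are uniformly regular, the minimax bias has order $\min\{\varepsilon\sqrt p,\sqrt\varepsilon\}$. For $p\ge3$ the worst bias of the projection median over this class does not tend to zero with $\varepsilon$. We construct an affine equivariant smoothing of it that attains the minimax order for all $p$ and $\varepsilon\le 1/3$ at once.

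*Key words and phrases.* Projection estimates, maximum bias, contamination sensitivity, superefficiency, asymmetric distributions.

## 1. Introduction

Robust estimates of multivariate location fall into two groups according to how their bias depends on the dimension. Those with a linear expansion have sensitivity at least $\sqrt p$ at the standard normal distribution [Hampel, Ronchetti, Rousseeuw and Stahel (1986), He and Simpson (1993)]. Certain estimates built from projections escape this bound. The main examples are Tukey's median [Chen and Tyler (2002)] and the P-estimates of Tyler (1994).

For $X$ with distribution $F$ on $\mathbb R^p$, let $m_F(a)$ and $s_F(a)$ be the median and the median absolute deviation (MAD) of $a'X$. When a median is not unique we take the midpoint. The outlyingness of a point $\zeta$, and its least value, are

$$
v(\zeta,F)=\sup_{\|a\|=1}\frac{|a'\zeta-m_F(a)|}{s_F(a)},\qquad \alpha(F)=\min_\zeta v(\zeta,F). \tag{1}
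$$

The projection median, or MP estimate, $\mathbf T_{\rm MP}(F)$ is a minimizer. The number $\alpha(F)$ vanishes for symmetric $F$, and we use it to measure asymmetry.

Adrover and Yohai (2002) bounded the maximum bias of P-estimates at symmetric distributions and computed that of the MP estimate at elliptical ones. For small contamination it is about twice the bias of the univariate median, whatever the dimension. Their Remark 2 leaves the asymmetric case open. The univariate median needs no symmetry: its bias is $O(\varepsilon)$ whenever the density is bounded away from zero near the median. One may therefore ask whether the MP estimate, or any other, carries this property to $\mathbb R^p$ with a constant free of $p$. Our answer has three parts.

First, no estimate does. The bound for estimates with a linear expansion applies to *all* estimates, once the sensitivity is examined near the model as well as on it. This holds in any smooth parametric model, and the bound is exact (Theorem 1). For location it also holds at almost every smooth density (Theorem 2). Without symmetry the factor 2 must be replaced by

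$$
\Lambda_p=\frac{p\,\Gamma(p/2)}{\sqrt\pi\,\Gamma((p+1)/2)}\sim\sqrt{2p/\pi}, \tag{2}
$$

and this factor is attained (Corollary 1). Theorems 1 and 2 are counterparts for bias of the theorems of Hájek (1972) and Le Cam (1953) on superefficiency.

Second, the MP estimate resembles Hodges' estimate in being very poor near the distributions where it excels. For $p\ge3$ its sensitivity is unbounded on every contamination neighborhood of the normal distribution (Theorem 4).

Third, this defect can be repaired. We define an affine equivariant *smoothed P-estimate* whose outlyingness is within a factor $1+\delta$ of the minimum, and we bound its bias without symmetry or moments (Theorem 5). Over a class defined only by regularity of the projected medians and MADs, it attains the minimax order $\min\{\varepsilon\sqrt p,\sqrt\varepsilon\}$ for $\varepsilon\le1/3$. If the asymmetry is at most $\alpha_0\le1$ and $p\ge1/\varepsilon$, it attains the minimax order $\varepsilon+\sqrt{\alpha_0\varepsilon}$, while the MP estimate has order $\varepsilon+\alpha_0$ (Theorem 6).

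The closest earlier lower bound is that of He and Simpson (1993) for locally linear estimates. Projection medians were studied further by Zuo (2003) and Zuo, Cui and Young (2004). The dimension-free bias bounds for depth estimates in Chen, Gao and Ren (2018), Zhu, Jiao and Steinhardt (2020) and Adrover and Ruiz (2025) assume some form of symmetry. The order $\sqrt\varepsilon$ is familiar when the target is the mean [Lugosi and Mendelson (2021)], and Chen and Cherapanamjeri (2023) study the cost of affine equivariance for that target. In our location problem each estimate may choose its own target. Iverson, Kamath, Mouzakis and Smith (2026) give lower bounds for the change in an estimate of a normal mean when part of the sample is replaced. The proof of our Theorem 3 is related to their approach.

Section 2 contains the definitions and the lower bounds. Section 3 treats the MP estimate and its smoothing. Section 4 tabulates the constants at the normal model. All proofs are collected in the Appendix.

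## 2. Lower bounds for the maximum bias

The contamination neighborhood $\mathcal V_\varepsilon(F_0)$ consists of the distributions $(1-\varepsilon)F_0+\varepsilon F^*$ with $F^*$ arbitrary. Equivalently, it consists of the distributions $F\ge(1-\varepsilon)F_0$. The maximum bias and the contamination sensitivity of a functional $\mathbf T$ at $F_0$ are

$$
B(\mathbf T,\varepsilon,F_0)=\sup_{F\in\mathcal V_\varepsilon(F_0)}\|\mathbf T(F)-\mathbf T(F_0)\|,\qquad
\gamma(\mathbf T,F_0)=\limsup_{\varepsilon\downarrow0}\frac{B(\mathbf T,\varepsilon,F_0)}{\varepsilon}.
$$

We put $B=\infty$ if $\mathbf T$ is not defined on the whole neighborhood. Functionals need not be continuous or measurable. The norm is Euclidean, so that $B$ is the usual standardized bias when $F_0$ has unit scatter matrix. We write $d_v(F,G)=\sup_A|F(A)-G(A)|$ and identify densities with distributions.

Let $f_\theta$, for $\theta$ in an open subset of $\mathbb R^k$, be densities with respect to a $\sigma$-finite Borel measure $\nu$ on a Euclidean space. Suppose that $\theta\mapsto f_\theta$ is continuously differentiable into $L^1(\nu)$, with derivative $\dot f_\theta$. *Hampel's bound* is the least gross error sensitivity of an influence function:

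$$
\omega(\theta)=\inf\Big\{\sup_x\|\psi(x)\|:\ \int\psi f_\theta\,d\nu=0,\ \int\psi\dot f_\theta'\,d\nu=I\Big\}. \tag{3}
$$

The infimum of the empty set is $\infty$. We compare (3) with the *locally uniform sensitivity*

$$
\bar\gamma(\mathbf T,\theta_0)=\lim_{r\downarrow0}\ \sup\{\gamma(\mathbf T,F):F\in\mathcal V_r(f_\theta),\ \|\theta-\theta_0\|<r\}.
$$

**THEOREM 1.** *For every such model and every $\theta_0$,*

$$
\inf_{\mathbf T}\bar\gamma(\mathbf T,\theta_0)=\omega(\theta_0),
$$

*where $\mathbf T$ ranges over all functionals satisfying $\mathbf T(f_\theta)=\theta$ in a neighborhood of $\theta_0$.*

For the location model $f(x-\theta)$ we denote (3) by $\omega(f)$. Taking the trace in the last constraint gives

$$
\omega(f)\ge p\Big/\int\|\nabla f\|. \tag{4}
$$

Let $Z\sim N(0,I)$ have density $\varphi_p$, and let $U$ be uniform on the unit sphere. At $\varphi_p$ a multiple of $\psi(x)=x/\|x\|$ gives equality in (4). Since $\Lambda_p=pE|U_1|$ and $E|Z_1|=E\|Z\|\,E|U_1|$,

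$$
\omega(\varphi_p)=p/E\|Z\|=\Lambda_p\sqrt{\pi/2}\ \ge\ \sqrt p. \tag{5}
$$

REMARK 1. Theorem 1 is not confined to location. In regression with $p$ independent standard normal carriers and standard normal errors, the same calculation gives $\omega=\Lambda_p\pi/2$. So the dimension-free sensitivity of the regression P-estimates of Maronna and Yohai (1993) cannot be locally uniform either.

Under equivariance, the distributions at which (3) is beaten are exceptional. Let $\mathcal D$ be the set of probability densities in the Schwartz space of $\mathbb R^p$. It is a complete metric space in the Schwartz topology. Fix any sequence $b_1,b_2,\ldots$ in $\mathcal D$ that is $L^1$-dense among all probability densities. For $c$ in the simplex $\{c\in\mathbb R^N:c_j\ge0,\ \sum c_j\le1\}$ put

$$
f_c=\Big(1-\sum_{j\le N}c_j\Big)f+\sum_{j\le N}c_jb_j. \tag{6}
$$

Call a closed set $A\subset\mathcal D$ *thin* if there is an $N$ such that $\{c:f_c\in A\}$ has Lebesgue measure zero for every $f\in\mathcal D$. Call a set *negligible* if countably many thin sets cover it. This adapts the notion of prevalence of Hunt, Sauer and Yorke (1992).

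**THEOREM 2.** *Let $\mathbf T$ be any translation equivariant functional. Then $\gamma(\mathbf T,f)\ge\omega(f)$ for all $f\in\mathcal D$ outside a negligible set.*

REMARK 2. Thin sets have empty interior, so negligible sets are of first category and have dense complements. They are also small in measure. Let the $\xi_j$ be independent and uniform on $[0,r_j]$, with $r_j>0$ decreasing fast enough for $\sum\xi_jb_j$ always to converge in the Schwartz space. For any $f\in\mathcal D$, the density $(f+\sum\xi_jb_j)/(1+\sum\xi_j)$ almost surely avoids a given negligible set. To see this for a thin set, condition on $\xi_{N+1},\xi_{N+2},\ldots$.

Let $B^*(\varepsilon,F_0)$ be the supremum of $|m_F(a)-m_{F_0}(a)|$ over $\|a\|=1$ and $F\in\mathcal V_\varepsilon(F_0)$. This is the largest bias of a projected median.

**COROLLARY 1.** *The smallest $C$ for which some translation equivariant functional satisfies*

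$$
B(\mathbf T,\varepsilon,F_0)\le C\,B^*(\varepsilon,F_0)\quad\text{for all }F_0\text{ and all }\varepsilon<1/2
$$

*is $C=\Lambda_p$. It is attained by the orthomedian $\mathbf T_{\rm O}(F)=pE\{m_F(U)U\}$.*

The orthomedian is due to Grübel (1996). The number $\Lambda_p$ is the projection constant of Euclidean space; see Grünbaum (1960).

The preceding results let $\varepsilon$ tend to zero with $p$ fixed. The next one holds for each pair $(\varepsilon,p)$. Let $\mathcal N_p(\sigma)$ be the set of finite mixtures $\sum\pi_jN(\mu_j,I)$ whose mixing distribution has covariance matrix at most $\sigma^2I$.

**THEOREM 3.** *For every translation equivariant $\mathbf T$, every $\sigma>0$ and every $0<\varepsilon<1$,*

$$
\sup_{F_0\in\mathcal N_p(\sigma)}B(\mathbf T,\varepsilon,F_0)\ge\frac{\sigma}{64}\min\{\varepsilon\sqrt p,\sqrt\varepsilon\}.
$$

## 3. Fisher consistency and maximum bias of smoothed P-estimates

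Let $s^-(F)$ and $s^+(F)$ be the infimum and the supremum of $s_F$ on the unit sphere. We call $F$ nondegenerate if $s^-(F)>0$. Then $v(\cdot,F)$ is finite and convex and attains its minimum.

For a nondegenerate central distribution $F_0$ write $\alpha=\alpha(F_0)$, $s^\pm=s^\pm(F_0)$ and $\kappa=s^+/s^-$. The univariate biases of location and dispersion are

$$
\eta=\sup\frac{|m_F(a)-m_{F_0}(a)|}{s_{F_0}(a)},\qquad \rho=\sup\Big|\log\frac{s_F(a)}{s_{F_0}(a)}\Big|,
$$

with both suprema taken over $\|a\|=1$ and $F\in\mathcal V_\varepsilon(F_0)$. Statements about $\mathbf T_{\rm MP}$ hold for every choice of minimizer.

**THEOREM 4.** (i) *If $F_0$ is nondegenerate and $\eta,\rho<\infty$, then*

$$
B(\mathbf T_{\rm MP},\varepsilon,F_0)\le s^+(1+e^{2\rho})(\alpha+\eta).
$$

(ii) *Let $p\ge3$ and $0<\beta\le1/100$. For every $0<\varepsilon<1$ there is an $F_0\in\mathcal V_\beta(N(0,I))$ with*

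$$
B(\mathbf T_{\rm MP},\varepsilon,F_0)\ge\beta/8.
$$

*Consequently $\bar\gamma(\mathbf T_{\rm MP},0)=\infty$ in the normal location model.*

The instability arises because $v$ can be almost flat near its minimum. We therefore add a strongly convex term, constructed from $v$ alone so as to retain affine equivariance, and we average instead of minimizing.

Let $F$ be nondegenerate with $\alpha(F)>0$, and write $v=v(\cdot,F)$. Let $\lambda(F)$ be the largest $\lambda$ for which some quadratic polynomial $q$ satisfies $\lambda v^2\le q\le v^2$ on $\mathbb R^p$. It exists because the quadratic polynomials between $0$ and $v^2$ form a compact set. For $0<\delta\le1$ define

$$
\Psi(\zeta,F)=\sup\{q(\zeta):q\text{ quadratic},\ \tfrac12\lambda(F)v^2\le q\le v^2\},
$$

$$
W(\zeta,F)=\frac{p}{\alpha(F)^2}\Big\{\Psi(\zeta,F)+\frac{v(\zeta,F)^2}{\delta}\Big\}.
$$

The *smoothed P-estimate* is

$$
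\mathbf T_\delta(F)=\frac{\int\zeta\,e^{-W(\zeta,F)}\,d\zeta}{\int e^{-W(\zeta,F)}\,d\zeta}. \tag{7}
$$

If $\alpha(F)=0$, it is the unique zero of $v$. The definition does not involve $\varepsilon$.

Exponential weights based on projection outlyingness were used for privacy by Ramsay and Spicker (2023). The stabilizing effect of a strongly convex term in such weights is used by Gopi, Lee and Liu (2022).

**THEOREM 5.** (i) *The functional $\mathbf T_\delta$ is affine equivariant and satisfies $v(\mathbf T_\delta(F),F)\le(1+\delta)\alpha(F)$. In particular, it is Fisher consistent at nondegenerate symmetric distributions.*

(ii) *Let $F_0$ be nondegenerate with $\eta,\rho<\infty$, and put $\Delta=\eta+\alpha\rho$. Then, for an absolute constant $C$,*

$$
B(\mathbf T_\delta,\varepsilon,F_0)\le\frac C\delta\,\kappa s^+e^{2\rho}\min\Big\{\Delta\sqrt p,\ \sqrt{\Delta(\Delta+\alpha)}\Big\}. \tag{8}
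$$

(iii) *If $p\ge2$, $\varepsilon<1/2$ and $F_0$ has a density that is a strictly decreasing function of $\|x\|$, then*

$$
B(\mathbf T_\delta,\varepsilon,F_0)\le(1+\delta)B(\mathbf T_{\rm MP},\varepsilon,F_0).
$$

By equivariance, (iii) extends to elliptical distributions with the standardized bias.

To compare (8) with the lower bounds, let $\mathcal R_p(L)$ be the class of all $F_0$ such that

$$
1/L\le s^-\le s^+\le L,\qquad \eta\le L\varepsilon\ \text{ and }\ \rho\le L\varepsilon\quad\text{for all }\varepsilon\le1/3.
$$

These conditions concern one projection at a time, and they involve neither symmetry nor moments. Lemma 6 below shows that, for an absolute constant $L_0$, the class $\mathcal R_p(L_0)$ contains $\mathcal V_{1/100}(N(\mu,I))$ for every $\mu$ and $p$. Let $\mathcal R_p(L,\alpha_0)$ be the subclass of $\mathcal R_p(L)$ on which $\alpha(F_0)\le\alpha_0$.

**THEOREM 6.** *Let $L\ge L_0$, $0<\varepsilon\le1/3$ and $0\le\alpha_0\le1$. The infima below are over all translation equivariant functionals, and the constants implied by $\asymp$ depend only on $L$.*

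(i) *For every $p\ge1$,*

$$
\inf_{\mathbf T}\sup_{F_0\in\mathcal R_p(L)}B(\mathbf T,\varepsilon,F_0)\asymp\min\{\varepsilon\sqrt p,\sqrt\varepsilon\}.
$$

(ii) *For $p\ge1/\varepsilon$,*

$$
\inf_{\mathbf T}\sup_{F_0\in\mathcal R_p(L,\alpha_0)}B(\mathbf T,\varepsilon,F_0)\asymp\varepsilon+\sqrt{\alpha_0\varepsilon}.
$$

(iii) *For $p\ge3$,*

$$
\sup_{F_0\in\mathcal R_p(L,\alpha_0)}B(\mathbf T_{\rm MP},\varepsilon,F_0)\asymp\varepsilon+\alpha_0.
$$

*The functional $\mathbf T_\delta$ attains the orders in* (i) *and* (ii)*, with constant $C(L)/\delta$.*

REMARK 3. Thus affine equivariance costs only a constant factor on these classes. By (ii), a bias of order $\varepsilon$ in all dimensions is possible exactly when $\alpha_0=O(\varepsilon)$.

REMARK 4. For $p<1/\varepsilon$ the proof places the minimax bias over $\mathcal R_p(L,\alpha_0)$ between constant multiples of $\varepsilon\sqrt{1+\alpha_0p}$ and $\varepsilon\sqrt{\min\{p,1+\alpha_0/\varepsilon\}}$. These agree in order for each fixed $\alpha_0$. We have not determined the order when $\alpha_0\to0$ in this range, and we do not address the computation of (7).

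## 4. Numerical results

Table 1 evaluates (2) and (5). Its last row is the value $\sqrt{2\pi}$ given by Theorem 4 of Adrover and Yohai (2002).

TABLE 1. *Sensitivities at the standard normal distribution*

| $p$ | 2 | 3 | 4 | 5 | 6 | 10 | 15 | 20 |
|---|---|---|---|---|---|---|---|---|
| $\Lambda_p$ | 1.273 | 1.500 | 1.698 | 1.875 | 2.037 | 2.587 | 3.142 | 3.613 |
| $\omega(\varphi_p)$ | 1.596 | 1.880 | 2.128 | 2.350 | 2.553 | 3.242 | 3.938 | 4.528 |
| $\gamma(\mathbf T_{\rm MP},\varphi_p)$ | 2.507 | 2.507 | 2.507 | 2.507 | 2.507 | 2.507 | 2.507 | 2.507 |

For $p\ge6$ the MP estimate beats Hampel's bound at the normal density. That density then belongs to its exceptional set in Theorem 2.

## APPENDIX

The first lemma is the two-point argument of Huber (1964) and He and Simpson (1993).

**LEMMA 1.** *If $d_v(F,G)\le\varepsilon/(1-\varepsilon)$, then $\|\mathbf T(F)-\mathbf T(G)\|\le B(\mathbf T,\varepsilon,F)+B(\mathbf T,\varepsilon,G)$.*

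PROOF. The least measure $F\vee G$ above $F$ and $G$ has mass $1+d_v(F,G)$. After normalization it lies in both neighborhoods. □

Let $b_1,b_2,\ldots$ be $L^1(\nu)$-dense among the probability densities. Let $g$ be a density and $\dot g$ an integrable $\mathbb R^k$-valued function with integral zero. We say that $(g,\dot g)$ has *property* $\mathrm P(N,K)$ if there are $\psi_1,\ldots,\psi_N\in\mathbb R^k$ such that, for all $t\in\mathbb R^k$ and $u\in\mathbb R^N$,

$$
\|\psi_j\|\le K,\qquad\Big\|t+\sum u_j\psi_j\Big\|\le K\Big\|t'\dot g+\sum u_j(b_j-g)\Big\|_1. \tag{9}
$$

**LEMMA 2.** *If $\mathrm P(N,K)$ holds for every $N$, there is a function $\psi$ with $\sup\|\psi\|\le K$, $\int\psi g=0$ and $\int\psi\dot g'=I$.*

PROOF. A diagonal argument gives one sequence $(\psi_j)$ satisfying (9) for all $N$. The linear map

$$
t'\dot g+\sum u_j(b_j-g)\mapsto t+\sum u_j\psi_j
$$

is then well defined and bounded. Its domain is dense among the functions with integral zero. Extend it by continuity, and then to all of $L^1(\nu)$ by sending $g$ to $0$.

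The extension is integration against a bounded function $\psi$, which satisfies the two constraints. Also $\int\psi b_j=\psi_j$. Hence $\|\int\psi b\|\le K$ for every density $b$, so $\|\psi\|\le K$ almost everywhere. Redefine $\psi$ on the remaining null set. □

The averaging in the next proof follows the idea by which Lindenstrauss (1964) obtained linear projections from Lipschitz retractions.

**PROOF OF THEOREM 1.** Take $\theta_0=0$ and suppose that $\bar\gamma(\mathbf T,0)<K$. Choose $0<r<1$ so that $\gamma(\mathbf T,\cdot)\le K$ on $\mathcal U_r=\bigcup_{\|\theta\|<r}\mathcal V_r(f_\theta)$.

Let $F\in\mathcal U_{r/2}$ and $F_s=(1-s)F+sF^*$ for $0\le s\le r/2$. Then $F_s\in\mathcal U_r$, and

$$
F_{s+h}\in\mathcal V_{h/(1-s)}(F_s),\qquad F_{s-h}\in\mathcal V_{h/s}(F_s).
$$

So the path $s\mapsto\mathbf T(F_s)$ is continuous, and the upper limit of the norm of its right difference quotients is at most $K/(1-s)$. The mean value inequality gives

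$$
B(\mathbf T,\varepsilon,F)\le-K\log(1-\varepsilon),\qquad F\in\mathcal U_{r/2},\ \varepsilon\le r/2. \tag{10}
$$

If $F,G\in\mathcal U_{r/2}$ and $d=d_v(F,G)\le r/2$, then Lemma 1 with $\varepsilon=d/(1+d)$ yields

$$
\|\mathbf T(F)-\mathbf T(G)\|\le2K\log(1+d)\le2Kd. \tag{11}
$$

Fix $N$ and put $\Xi(\theta,c)=\mathbf T\big((1-\sum c_j)f_\theta+\sum c_jb_j\big)$. By (11), $\Xi$ is Lipschitz for small $\theta$ and small $c\ge0$. By Rademacher's theorem it is differentiable almost everywhere. At each interior point of differentiability,

$$
\|D\Xi(t,u)\|\le K\Big\|\Big(1-\sum c_j\Big)t'\dot f_\theta+\sum u_j(b_j-f_\theta)\Big\|_1,\qquad\|D\Xi(0,e_j-c)\|\le K. \tag{12}
$$

The first inequality comes from (11). The second holds because moving in the direction $e_j-c$ is contamination by $b_j$.

Let $A_h$ be the average of $D\Xi$ over $[-h,h]^k\times[0,h^2]^N$. On this box $\Xi(\theta,c)=\theta+O(h^2)$, by Fisher consistency and (11). Integrating along each coordinate of $\theta$ shows that $A_h(t,0)=t+O(h)\|t\|$.

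The maps $A_h$ are bounded. Let $A$ be a limit point as $h\to0$, and put $\psi_j=A(0,e_j)$. Averaging (12) and passing to the limit gives (9) for $(f_0,\dot f_0)$. Lemma 2 now shows that $\omega(0)\le K$.

Conversely, let $\psi$ be bounded and satisfy the constraints in (3). The map $M(\theta)=\int\psi f_\theta\,d\nu$ is continuously differentiable, with $M(0)=0$ and $DM(0)=I$. Using its local inverse, define $\mathbf T(F)=M^{-1}(\int\psi\,dF)$ for $F$ close to $f_0$ in $d_v$. This functional is Fisher consistent near $0$, and

$$
\gamma(\mathbf T,F)\le\|DM(\mathbf T(F))^{-1}\|\ \sup_x\Big\|\psi(x)-\int\psi\,dF\Big\|.
$$

The right side tends to $\sup\|\psi\|$ as $d_v(F,f_0)\to0$. □

**PROOF OF THEOREM 2.** For rational $K>0$ and rational $0<\varepsilon_0<1/2$, let $\mathcal E$ be the set of all distributions $F$ with $B(\mathbf T,\varepsilon,F)\le K\varepsilon$ for every $\varepsilon\le\varepsilon_0$. Let $\bar{\mathcal E}$ be its $d_v$-closure. For an integer $N$ put

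$$
A=\{g\in\mathcal D\cap\bar{\mathcal E}:(g,-\nabla g)\text{ fails }\mathrm P(N,K)\}.
$$

By Lemma 2, every $g\in\mathcal D$ with $\gamma(\mathbf T,g)<\omega(g)$ lies in one of these countably many sets. Property $\mathrm P(N,K)$ defines a closed subset of $\mathcal D$, since the $\psi_j$ range over a compact set. So $A$ is a countable union of closed sets. It suffices to show that $\{c:f_c\in A\}$ is null for each $f\in\mathcal D$.

By Lemma 1, the restriction of $\mathbf T$ to $\mathcal E$ is uniformly continuous. Its continuous extension $\bar{\mathbf T}$ to $\bar{\mathcal E}$ is translation equivariant, and

$$
\|\bar{\mathbf T}(F)-\bar{\mathbf T}(G)\|\le2Kd_v(F,G)\quad\text{if }d_v(F,G)<\varepsilon_0. \tag{13}
$$

For $F,G\in\bar{\mathcal E}$ we also have

$$
\|\bar{\mathbf T}(F)-\bar{\mathbf T}(G)\|\le K\varepsilon\quad\text{if }G\ge(1-\varepsilon)F,\ \varepsilon<\varepsilon_0. \tag{14}
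$$

Indeed, take $F_n\to F$ and $G_n\to G$ from $\mathcal E$. The mass of $G_n\vee(1-\varepsilon)F_n$ tends to 1, so its normalization lies in $\mathcal V_{o(1)}(G_n)\cap\mathcal V_{\varepsilon+o(1)}(F_n)$. This gives (14).

Fix $f$ and let $S=\{c:f_c\in\bar{\mathcal E}\}$. On this compact set $c\mapsto\bar{\mathbf T}(f_c)$ is Lipschitz, so it has a Lipschitz extension to $\mathbb R^N$. Almost every $c\in S$ is interior to the simplex, is a Lebesgue density point of $S$, and is a point of differentiability of the extension. Fix such a $c$, put $g=f_c$, and let $\psi_j$ be the derivative in the direction $e_j-c$.

Given $u\in\mathbb R^N$, the density property provides points $c(h)\in S$ with $c(h)=c+h\sum u_j(e_j-c)+o(h)$ as $h\downarrow0$. Then

$$
f_{c(h)}=g+h\sum u_j(b_j-g)+o(h),\qquad\bar{\mathbf T}(f_{c(h)})=\bar{\mathbf T}(g)+h\sum u_j\psi_j+o(h),
$$

the first expansion being in $L^1$.

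All mixture weights of $g$ in (6) are positive. For $u=e_j$ we therefore have $f_{c(h)}\ge(1-h-o(h))g$, and (14) gives $\|\psi_j\|\le K$.

For general $u$, apply (13) to $f_{c(h)}$ and the translate $g(\cdot+ht)$. The translate equals $g+ht'\nabla g+o(h)$ in $L^1$, and its image under $\bar{\mathbf T}$ is $\bar{\mathbf T}(g)-ht$. Dividing by $h$ gives the second inequality in (9), with $\dot g=-\nabla g$. Hence $g\notin A$. □

**PROOF OF COROLLARY 1.** Since $pE(UU')=I$, the orthomedian is translation equivariant. For a unit vector $u$ and $F\in\mathcal V_\varepsilon(F_0)$,

$$
u'\{\mathbf T_{\rm O}(F)-\mathbf T_{\rm O}(F_0)\}\le pE|u'U|\,B^*(\varepsilon,F_0)=\Lambda_pB^*(\varepsilon,F_0).
$$

Now let $\mathbf T$ satisfy the inequality with constant $C$. Choose $f_n\to\varphi_p$ in $\mathcal D$ outside its exceptional set. By Theorem 2, (4) and (5),

$$
\liminf_n\gamma(\mathbf T,f_n)\ge\Lambda_p\sqrt{\pi/2}.
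$$

The projected densities of $f_n$ converge to $\varphi_1$ uniformly in the direction and the argument, and their medians tend uniformly to zero. A contaminated median lies between the quantiles of orders $\frac12\pm\frac{\varepsilon}{2(1-\varepsilon)}$. Hence

$$
\limsup_n\ \limsup_{\varepsilon\downarrow0}B^*(\varepsilon,f_n)/\varepsilon\le\sqrt{\pi/2},
$$

and so $C\ge\Lambda_p$. □

**PROOF OF THEOREM 3.** Let $b$ be the supremum, which we may assume finite. Put $n=\lceil1/\varepsilon\rceil\ge2$, $d=\min\{p,n\}$ and $h=\sigma/4$. Let $z_1,\ldots,z_n$ be independent standard normal vectors in $\mathbb R^d\subset\mathbb R^p$, with mean $\bar z$. Define

$$
F_z=\frac1n\sum_jN(hz_j,I),\qquad\Omega=\Big\{z:\frac1n\sum_j(z_j-\bar z)(z_j-\bar z)'\le16I\Big\}.
$$

The norm of an $n\times d$ standard Gaussian matrix exceeds $\sqrt n+\sqrt d+t$ with probability at most $e^{-t^2/2}$ [Davidson and Szarek (2001), Theorem II.13]. Hence $P(\Omega^c)\le e^{-2n}$.

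By equivariance, $Y(z)=\mathbf T(F_z)-\mathbf T(N(h\bar z,I))$ depends only on the residuals $z_j-\bar z$. For $z\in\Omega$, the segment from $F_z$ to $N(h\bar z,I)$ lies in $\mathcal N_p(\sigma)$. Cutting it into $n$ pieces and applying Lemma 1 gives $\|Y(z)\|\le2nb$.

We replace $Y$ by a measurable function. The residual configurations in $\Omega$ form a compact set. Partition it into finitely many Borel cells, so small that the corresponding mixtures within a cell differ by at most $\varepsilon$ in $d_v$. On each cell let $\tilde Y$ be the value of $Y$ at one point of the cell, and put $\tilde Y=0$ off $\Omega$. Then $\|\tilde Y\|\le2nb$ everywhere, and $\|\tilde Y-Y\|\le2b$ on $\Omega$.

Put $V(z)=h\bar z+\tilde Y(z)$. Since $\bar z$ is independent of the residuals,

$$
\sum_jE\,z_j'V(z)=hd. \tag{15}
$$

Let $z^j$ be $z$ with $z_j$ replaced by $-z_j$. It has the same law as $z$, so

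$$
E\,z_j'V(z)=\tfrac12E\,z_j'\{V(z)-V(z^j)\}.
$$

If $z$ and $z^j$ both lie in $\Omega$, then $\|V(z)-V(z^j)\|\le6b$, because $d_v(F_z,F_{z^j})\le1/n$. The remaining event has probability at most $2e^{-2n}\le1/(4n^2)$. On it, $\|V(z)-V(z^j)\|\le2h\|z_j\|/n+4nb$. The Cauchy–Schwarz inequality and $E\|z_j\|^4\le3d^2$ give

$$
E\,z_j'V(z)\le3b\sqrt d+\frac1{2n}\Big(\frac{\sqrt3\,hd}n+2nb\sqrt d\Big)\le4b\sqrt d+\frac{hd}{2n}.
$$

With (15) this yields $b\ge h\sqrt d/(8n)$. Finally, $n\le2/\varepsilon$ and $d\ge\min\{p,1/\varepsilon\}$. □

We turn to the upper bounds. For nondegenerate $F$ and $v=v(\cdot,F)$, definition (1) gives

$$
\|\zeta-\zeta'\|\le s^+(F)\{v(\zeta)+v(\zeta')\},\qquad|v(\zeta)-v(\zeta')|\le\|\zeta-\zeta'\|/s^-(F). \tag{16}
$$

If $F_1\in\mathcal V_\varepsilon(F_0)$ and $v_i=v(\cdot,F_i)$, it also gives

$$
e^{-\rho}(v_0-\eta)\le v_1\le e^\rho(v_0+\eta). \tag{17}
$$

**LEMMA 3.** *Let $\delta\ge0$ and suppose that $v(\mathbf T(F),F)\le(1+\delta)\alpha(F)$ for all nondegenerate $F$. If $F_0$ is nondegenerate and $\eta,\rho<\infty$, then*

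$$
B(\mathbf T,\varepsilon,F_0)\le(1+\delta)s^+(1+e^{2\rho})(\alpha+\eta).
$$

PROOF. By (17), $\alpha(F_1)\le e^\rho(\alpha+\eta)$. Using (17) again, $v_0(\mathbf T(F_1))\le\eta+(1+\delta)e^{2\rho}(\alpha+\eta)$. Since $v_0(\mathbf T(F_0))\le(1+\delta)\alpha$, the result follows from (16). □

**PROOF OF THEOREM 4.** Part (i) is Lemma 3 with $\delta=0$. For (ii) we may assume $\varepsilon\le\beta/10$, since $B$ is nondecreasing in $\varepsilon$.

Let $w_1,w_2,w_3$ be the vertices of an equilateral triangle centered at $0$ in the plane of $e_2,e_3$, with $\|w_i\|=1/4$. For $R\ge1$ let $G$ be uniform on the six points $w_i\pm Re_1$. Put

$$
F_0=(1-\beta)N(0,I)+\beta G,\qquad F_\pm=(1-\varepsilon)F_0+\varepsilon\delta_{\pm Re_1},
$$

where $\delta_y$ is the point mass at $y$. We study $F_+$ and omit it from the notation.

Each of the six points has mass $u=(1-\varepsilon)\beta/6$, and the total atomic mass is $\chi=6u+\varepsilon\le1/50$. With $\Phi$ the standard normal distribution function, define $c_\pm$ and $r(c)$ by

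$$
(1-\chi)\{\Phi(c_\pm)-\tfrac12\}=u\pm\varepsilon/2,\qquad(1-\chi)P\{|Z_1-c|\le r(c)\}+\chi=\tfrac12.
$$

Then $\beta/4\le c_-<c_+\le\beta$. The function $r$ is 1-Lipschitz, $r(c)\ge r(0)>1/2$, and $r(c_-)<1$. Hence $g(c)=c/r(c)$ is strictly increasing on $[0,1/2]$. For every unit vector $a$ we have $s(a)\ge r(m(a))>1/2$.

Write $x=Ra_1$. Since $\sum a'w_i=0$, at most four of the six numbers $a'w_i\pm x$ are positive. Indeed, if two of the $a'w_i$ exceed $|x|$, the third is less than $-2|x|$. We obtain two bounds on the median.

- If $x\le c_-$, the projected atoms put mass at most $4u$ above $c_-$, so $m(a)\le c_-$.
- If $x<-1/4$, they put mass $3u<\chi/2$ above $0$, so $m(a)\le0$.

Since $m$ is odd and $s$ is even, $v(te_1)=\max\{v_+(t),v_-(t)\}$. Here $v_+(t)$ and $v_-(t)$ are the suprema of $\{m(a)-ta_1\}/s(a)$ over $x>c_-$ and over $x\le c_-$, respectively. Put $t_0=g(c_-)/2\ge\beta/8$. For $0\le t\le t_0$ the two bounds give

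$$
v_-(t)\le\max\Big\{g(c_-)+\frac t{2R},\ 2t\Big\}\le g(c_-)+\frac{t_0}{2R}.
$$

Now take the unit vector $a=e_1/(16R)-4yw_1$, where $0.99\le y\le1$. The projected atoms lie at $-y/4\pm1/16$, at $y/8\pm1/16$ (twice each), and at $1/16$. They put mass $4u+\varepsilon$ above $c_+$ and the rest below $0$, and all lie within $1/2$ of $c_+$. Thus $m(a)=c_+$ and $s(a)=r(c_+)$, whence

$$
v_+(t)\ge g(c_+)-\frac{t_0}{8R},\qquad0\le t\le t_0.
$$

For large $R$ it follows that $v(te_1)=v_+(t)$ on $[0,t_0]$. The function $v_+$ is strictly decreasing, being a supremum of affine functions with slopes at most $-c_-/\{Rs^+(F_+)\}$. By convexity, every minimizer of $t\mapsto v(te_1)$ is at least $t_0$.

The distribution $F_+$ is invariant under the rotations of the triangle and under sign changes of coordinates $4,\ldots,p$. Averaging any minimizer $\zeta$ of $v$ over this group gives the minimizer $\zeta_1e_1$. So the first coordinate of $\mathbf T_{\rm MP}(F_+)$ is at least $t_0$. By reflection, that of $\mathbf T_{\rm MP}(F_-)$ is at most $-t_0$. Hence $B(\mathbf T_{\rm MP},\varepsilon,F_0)\ge\beta/8$.

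If $\bar\gamma(\mathbf T_{\rm MP},0)$ were finite, this would contradict (10) on fixing $\beta\le r/2$ and letting $\varepsilon\to0$. □

Call a function $W$ on $\mathbb R^p$ *$\ell$-convex* if $W(\zeta)-\ell\|\zeta\|^2/2$ is convex.

**LEMMA 4.** *Let $F_0,F_1$ be nondegenerate with $\alpha(F_i)>0$, and put $W_i=W(\cdot,F_i)$.*

(i) *We have $\lambda(F_0)\ge1/(10\kappa^2)$, and $W_i$ is $\ell_i$-convex with $\ell_i=p\lambda(F_i)/\{\alpha(F_i)s^+(F_i)\}^2$.*

(ii) *If $|\log(v_1/v_0)|\le\tau$ everywhere, then $|\log\{\lambda(F_1)/\lambda(F_0)\}|\le4\tau$ and $|\log(W_1/W_0)|\le12\tau$.*

PROOF. (i) Let $\zeta_0$ minimize $v_0$ and put $q(\zeta)=\{\alpha^2+\|\zeta-\zeta_0\|^2/(s^+)^2\}/5$. The first inequality in (16) gives $\|\zeta-\zeta_0\|\le2s^+v_0(\zeta)$, so $q\le v_0^2$. The second gives $v_0^2\le5(1+\kappa^2)q\le10\kappa^2q$.

Write $\lambda_i=\lambda(F_i)$. Suppose a polynomial with quadratic part $\zeta'A\zeta$ lies above $\lambda_iv_i^2/2$. Going to infinity along rays and using (16), we find $\zeta'A\zeta\ge\lambda_i\|\zeta\|^2/\{2s^+(F_i)^2\}$. Suprema preserve $\ell$-convexity, and $v_i^2$ is convex. This proves (i).

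(ii) If $\lambda v_0^2\le q\le v_0^2$, then $e^{-4\tau}\lambda v_1^2\le e^{-2\tau}q\le v_1^2$. This and symmetry give the first assertion.

Choose $q_1$ with $\lambda_1v_1^2\le q_1\le v_1^2$, and put $x=e^{-8\tau}$. If $q$ is admissible in the definition of $\Psi(\cdot,F_0)$, then $\tilde q=xe^{-2\tau}q+(1-x)q_1$ satisfies

$$
v_1^2\ge\tilde q\ge\tfrac12\lambda_1\{x^2+2(1-x)\}v_1^2\ge\tfrac12\lambda_1v_1^2.
$$

So $\tilde q$ is admissible for $F_1$, and $\Psi(\cdot,F_1)\ge e^{-10\tau}\Psi(\cdot,F_0)$. The same holds with the indices exchanged. The factor $\alpha(F)^{-2}$ changes by at most $e^{2\tau}$, which completes the proof. □

**LEMMA 5.** *Let $W_0,W_1\ge0$ be finite and $\ell$-convex, with $\ell>0$. For $0\le t\le1$ let $E_t$ denote expectation under the density proportional to $e^{-W_t}$, where $W_t=(1-t)W_0+tW_1$.*

(i) *We have $E_tW_t\le\min W_t+p$ and $E_t(W_t-\min W_t)^2\le16p^2$.*

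(ii) *Suppose that $|W_1-W_0|\le x\min\{W_0,W_1\}$ everywhere and that $\max\{W_0,W_1\}\le M$ at some point. With $J=x(M+4p)$,*

$$
\|E_1\zeta-E_0\zeta\|\le\ell^{-1/2}\min\{J,\sqrt{2J}\}.
$$

PROOF. (i) Move the minimizer of $W_t$ to the origin and put $Y=W_t-\min W_t$. For $0<s<1$, convexity gives $Y((1-s)\zeta)\le(1-s)Y(\zeta)$. A change of variables then yields $E_te^{sY}\le(1-s)^{-p}$. Letting $s\to0$ gives $E_tY\le p$. Taking $s=1/(p+1)$ and using $y^2\le e^y$ for $y\ge0$ gives $E_tY^2\le e(p+1)^2\le16p^2$.

(ii) Put $D=W_1-W_0$. Since $|D|\le xW_t$, part (i) gives $E_tD^2\le J^2$. The densities have Gaussian tails, uniformly in $t$, and differentiation under the integral gives

$$
\frac d{dt}E_t\zeta=-\operatorname{cov}_t(\zeta,D),\qquad\frac d{dt}E_tD=-\operatorname{var}_tD.
$$

The second identity shows that $\int_0^1\operatorname{var}_tD\,dt=E_0D-E_1D\le2J$. This integral is also at most $J^2$.

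A density proportional to $e^{-W}$, with $W$ $\ell$-convex, has covariance matrix at most $I/\ell$ [Brascamp and Lieb (1976)]. So the first derivative above has norm at most $(\operatorname{var}_tD/\ell)^{1/2}$. Integrate over $t$ and apply the Cauchy–Schwarz inequality. □

**PROOF OF THEOREM 5.** (i) The outlyingness is affine invariant. Nonsingular affine maps preserve quadratic polynomials and multiply Lebesgue measure by a constant. So $\mathbf T_\delta$ is equivariant.

If $\alpha(F)>0$, then $W\le p(1+1/\delta)$ at a minimizer of $v$. Jensen's inequality and Lemma 5(i) give $W(\mathbf T_\delta(F),F)\le p(2+1/\delta)$. Since $\Psi\ge0$, we obtain $v(\mathbf T_\delta(F),F)^2\le(1+2\delta)\alpha(F)^2$. The case $\alpha(F)=0$ holds by definition.

(ii) If $\Delta\ge\alpha/24$, Lemma 3 gives $B\le100s^+e^{2\rho}\Delta$, which implies (8).

Otherwise put $\tau=2\Delta/\alpha<1/12$ and let $F_1\in\mathcal V_\varepsilon(F_0)$. Since $v_0\ge\alpha$, (17) gives

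$$
|\log(v_1/v_0)|\le\rho+2\eta/\alpha\le\tau.
$$

By Lemma 4, $\ell_1\ge e^{-8\tau}\ell_0\ge\ell_0/2$. So both $W_i$ are $\ell$-convex with $\ell=p/\{20(\kappa\alpha s^+)^2\}$. Moreover,

$$
|W_1-W_0|\le(e^{12\tau}-1)\min\{W_0,W_1\}\le24\tau\min\{W_0,W_1\}.
$$

At a minimizer of $v_0$ both functions are at most $2ep/\delta\le6p/\delta$. Lemma 5(ii) therefore applies with $J\le240\tau p/\delta=480p\Delta/(\delta\alpha)$. It gives

$$
\|\mathbf T_\delta(F_1)-\mathbf T_\delta(F_0)\|\le\sqrt{20}\,\kappa s^+\min\Big\{\frac{480\,\Delta\sqrt p}\delta,\ \sqrt{\frac{960\,\alpha\Delta}\delta}\Big\},
$$

and (8) follows.

(iii) Under these assumptions Adrover and Yohai [(2002), Theorem 4(i) and (27)–(28)] give positive numbers $d_0,d_1,d_2$ such that $B(\mathbf T_{\rm MP},\varepsilon,F_0)=d_1+d_0d_2$ and, for $F\in\mathcal V_\varepsilon(F_0)$,

$$
v(\zeta,F)\ge(\|\zeta\|-d_1)/d_2,\qquad v(0,F)\le d_0.
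$$

By (i), $\mathbf T_\delta(F_0)=0$ and $\|\mathbf T_\delta(F)\|\le d_1+(1+\delta)d_0d_2$. □

**LEMMA 6.** *Suppose that, after a translation of $F_0$, the law $H$ of each unit projection satisfies $\sup|H-\Phi|\le1/100$ and gives each interval in $[-3,3]$ mass at least $1/1000$ times its length. Then $F_0\in\mathcal R_p(L_0)$, with $L_0=4000$.*

PROOF. Let $G\in\mathcal V_\varepsilon(H)$, with $\varepsilon\le1/3$, have median $c$ and MAD $r$. Then $H(c)\ge1/4$ and $H(c-)\le3/4$, so $|c|<0.71$. In the same way, the normal probability of $[c-r,c+r]$ lies between $0.23$ and $0.77$, so $1/4<r<2$. These bounds apply also to the median $c_0$ and the MAD $r_0$ of $H$. All intervals considered below thus lie in $[-3,3]$.

Since $d_v(G,H)\le\varepsilon$, the open interval between $c$ and $c_0$ has $H$-mass at most $\varepsilon$. Hence $|c-c_0|\le1000\varepsilon$.

Suppose $|r-r_0|>|c-c_0|$. Then one of $[c-r,c+r]$ and $[c_0-r_0,c_0+r_0]$ lies in the interior of the other. That interior, with the smaller interval removed, has length $2|r-r_0|$ and $H$-mass at most $\varepsilon$. So $|r-r_0|\le1000\varepsilon$ in all cases. Since $r,r_0>1/4$, we get $\eta,\rho\le4000\varepsilon$. □

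The last lemma shows that regularity of the projections already bounds the asymmetry in every dimension. It rests on the fact, due to Kalton (1978), that a quasi-linear function on a Hilbert space is close to a linear one. We give a direct argument.

**LEMMA 7.** *If $F_0\in\mathcal R_p(L)$, then $\alpha(F_0)\le8LR$, where $R=L^2/3+Le^{L/3}$.*

PROOF. Write $m=m_{F_0}$. Contaminate a unit projection by mass $1/3$ at a distant point. The new median is within $L^2/3$ of $m(a)$, and the new MAD is at most $Le^{L/3}$. It follows that

$$
P_{F_0}\{|a'X-m(a)|\le R\|a\|\}\ge3/4\quad\text{for every }a.
$$

Any three such events intersect. Thus, for unit vectors $a$ and $b$,

$$
|m(a+b)-m(a)-m(b)|\le4R.
$$

Let $M=\min_\zeta\sup_{\|a\|=1}|m(a)-a'\zeta|$, and translate so that the minimum is attained at $0$. Because $m$ is odd, the absolute value may be dropped.

Given $\xi>0$, choose a unit $a$ with $m(a)>M-\xi$. There is a unit $b$ with $m(b)>M-\xi$ and $a'b\le1/8$. Otherwise $\zeta=\xi a/2$ would reduce the supremum to at most $M-\xi/16$. Now $\|a+b\|\le3/2$, so

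$$
2M-2\xi-4R\le m(a+b)\le3M/2.
$$

Letting $\xi\to0$ gives $M\le8R$. Finally, $\alpha(F_0)\le LM$. □

**PROOF OF THEOREM 6.** On $\mathcal R_p(L)$ the quantities $\kappa$, $s^+$ and $\rho$ are bounded in terms of $L$. By Lemma 7 so is $\alpha$, and hence $\Delta\le C(L)\varepsilon$. The upper bounds in (i) and (ii), and the assertion about $\mathbf T_\delta$, follow from (8). The upper bound in (iii) follows from Theorem 4(i).

For the lower bounds, apply Lemma 1 to $N(0,I)$ and $N(2\varepsilon e_1,I)$, which belong to $\mathcal R_p(L,0)$. It shows that each supremum in the theorem is at least $\varepsilon$. This settles the case $\alpha_0=0$.

For $\alpha_0>0$ put $\sigma^2=\alpha_0/100$ and translate $F_0\in\mathcal N_p(\sigma)$ to have mean zero. Let a unit projection have distribution function $H$ and density $h$. Taylor's formula gives

$$
\sup|H-\Phi|\le\sigma^2/8,\qquad\sup|h-\varphi_1|\le\sigma^2/5.
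$$

Since $\varphi_1(3)>0.004$, Lemma 6 applies. The projected medians are at most $\sigma^2/2$ in absolute value, and the MADs exceed $1/4$. So $\alpha(F_0)\le2\sigma^2$, and $\mathcal N_p(\sigma)\subset\mathcal R_p(L,\alpha_0)$. Theorem 3 gives the lower bound

$$
\frac{\sqrt{\alpha_0}}{640}\min\{\varepsilon\sqrt p,\sqrt\varepsilon\}.
$$

This proves (ii), and taking $\alpha_0=1$ proves (i).

Finally, put $\beta=\alpha_0/100$. Every $F_0\in\mathcal V_\beta(N(0,I))$ satisfies the conditions of Lemma 6. Its projected medians are at most $2\beta$ in absolute value, so $\alpha(F_0)\le8\beta\le\alpha_0$. Theorem 4(ii) gives the lower bound $\alpha_0/800$, which proves (iii). □

## REFERENCES

ADROVER, J. and RUIZ, M. (2025). Bias robustness of depth estimators in multivariate settings. arXiv:2505.07383.

ADROVER, J. and YOHAI, V. (2002). Projection estimates of multivariate location. *Ann. Statist.* **30** 1760–1781.

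BRASCAMP, H. J. and LIEB, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.

CHEN, M., GAO, C. and REN, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46** 1932–1960.

CHEN, Z. and CHERAPANAMJERI, Y. (2023). Statistical barriers to affine-equivariant estimation. arXiv:2310.10758.

CHEN, Z. and TYLER, D. E. (2002). The influence function and maximum bias of Tukey's median. *Ann. Statist.* **30** 1737–1759.

DAVIDSON, K. R. and SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland, Amsterdam.

GOPI, S., LEE, Y. T. and LIU, D. (2022). Private convex optimization via exponential mechanism. In *Proc. 35th Conference on Learning Theory*.

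GRÜBEL, R. (1996). Orthogonalization of multivariate location estimators: The orthomedian. *Ann. Statist.* **24** 1457–1473.

GRÜNBAUM, B. (1960). Projection constants. *Trans. Amer. Math. Soc.* **95** 451–465.

HÁJEK, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 175–194.

HAMPEL, F. R., RONCHETTI, E. M., ROUSSEEUW, P. J. and STAHEL, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions*. Wiley, New York.

HE, X. and SIMPSON, D. G. (1993). Lower bounds for contamination bias: Globally minimax versus locally linear estimation. *Ann. Statist.* **21** 314–337.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

HUNT, B. R., SAUER, T. and YORKE, J. A. (1992). Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* **27** 217–238.

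IVERSON, V., KAMATH, G., MOUZAKIS, A. and SMITH, A. (2026). Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.

KALTON, N. J. (1978). The three space problem for locally bounded F-spaces. *Compositio Math.* **37** 243–276.

LE CAM, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* **1** 277–329.

LINDENSTRAUSS, J. (1964). On nonlinear projections in Banach spaces. *Michigan Math. J.* **11** 263–287.

LUGOSI, G. and MENDELSON, S. (2021). Robust multivariate mean estimation: The optimality of trimmed mean. *Ann. Statist.* **49** 393–410.

MARONNA, R. A. and YOHAI, V. J. (1993). Bias-robust estimates of regression based on projections. *Ann. Statist.* **21** 965–990.

RAMSAY, K. and SPICKER, D. (2023). Differentially private projection-depth-based medians. arXiv:2312.07792.

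TYLER, D. E. (1994). Finite sample breakdown points of projection based multivariate location and scatter statistics. *Ann. Statist.* **22** 1024–1044.

ZHU, B., JIAO, J. and STEINHARDT, J. (2020). When does the Tukey median work? arXiv:2001.07805.

ZUO, Y. (2003). Projection-based depth functions and associated medians. *Ann. Statist.* **31** 1460–1490.

ZUO, Y., CUI, H. and YOUNG, D. (2004). Influence function and maximum bias of projection depth based estimators. *Ann. Statist.* **32** 189–218.
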